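# Optimal Projections onto the ℓ₁-Ball for Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of projecting back onto the ℓ₁-ball in $\mathbb{R}^n$ after an update that changes at most $k$ coordinates. Duchi, Shalev-Shwartz, Singer and Chandra gave an algorithm that takes $O(k\log n)$ time. We show that in exact real arithmetic the cost is $\Theta(k\log(2n/k))$. In fixed-point arithmetic on a word RAM it is $\Theta(k\lambda)$, where $\lambda=\log(2n)/\log(2k)$. In particular, a fixed-point step takes $O(k)$ time whenever $k\ge n^{\epsilon}$ for a constant $\epsilon>0$. Both algorithms are deterministic and use linear space. We also show that amortization lowers the fixed-point cost to $O(k\log 2\lambda)$.

## 1. Introduction

Projected stochastic gradient descent is a standard method for learning a linear predictor under a norm constraint. When an example has only $k$ active features out of $n$, its gradient can be computed and applied in $O(k)$ time. An ℓ₂ constraint can be restored within the same time by adjusting one scale factor (Shalev-Shwartz et al., 2007). An ℓ₁ constraint is harder to restore. All the weights shrink by a common amount, and this amount depends on which of them reach zero.

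A single ℓ₁ projection takes $O(n)$ time (Brucker, 1984; Duchi et al., 2008); Condat (2016) surveys such methods. For sparse updates, Duchi et al. (2008) store the weights in an augmented red-black tree and apply the shrinkage lazily, obtaining $O(k\log n)$ time per step. Carra and Neglia (2024) obtain logarithmic amortized time for a related projection onto the capped simplex. We know of no published improvement of the $O(k\log n)$ bound, and of no lower bound for the problem.

In this paper we improve the bound and prove that the new worst-case bounds are optimal. With $\lambda=\log(2n)/\log(2k)$, the costs per step are as follows.

| Setting | Duchi et al. (2008) | This paper |
|---|---|---|
| Exact arithmetic, worst case or amortized | $O(k\log n)$ | $\Theta(k\log(2n/k))$ |
| Fixed point, worst case | $O(k\log n)$ | $\Theta(k\lambda)$ |
| Fixed point, amortized | $O(k\log n)$ | $O(k\log 2\lambda)$ |

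The first row interpolates between the logarithmic bound for $k=1$ and the linear bound for $k=n$. The second saves a factor of order $\log 2k$ for every $k$. For $k=\sqrt n$, for instance, the ℓ₁ constraint becomes asymptotically as cheap as the ℓ₂ constraint.

The closest general tools are priority queues. Used as in Sec. 6, Thorup's (2007) integer queue gives $O(k\log\log n)$ amortized time. Our amortized bound is never worse, and it falls to $O(k)$ as $\lambda$ becomes constant. The selectable heaps of Sandlund and Zhang (2022) extract the $k$ smallest keys in $O(k\log(2n/k))$ time, and they come with a lower bound for comparison-based queues. Extraction does not give our worst-case bounds, because a single step may zero out almost all $n$ weights. Nor does the queue lower bound apply, because a projection algorithm may do arithmetic and need not list the weights that it zeroes out.

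Our algorithms keep the lazy representation of Duchi et al. but order the weights only in blocks. We first treat exact arithmetic, then fixed-point arithmetic, and then amortization. We close with the lower bounds. The results are asymptotic, and we report no experiments. Unlike the red-black tree, our structures need the sparsity bound $k$ in advance.

## 2. Notation and Problem Setting

Logarithms are to base 2, and $(x)_+=\max\{x,0\}$. We fix $n\ge2$, $1\le k\le n$ and $z>0$. Let $\Pi$ be the Euclidean projection onto $\{\mathbf w:\|\mathbf w\|_1\le z\}$. Starting from $\mathbf w=\mathbf 0$, we must support two operations online. A *read* returns a requested coordinate $w_i$, and must take $O(1)$ time. A *step* receives a vector $\mathbf g$ with between 1 and $k$ non-zero entries and sets

$$\mathbf w\leftarrow\Pi(\mathbf w+\mathbf g).$$

In the *exact model*, the four arithmetic operations and comparisons on reals have unit cost, and reals cannot be converted to indices. The algorithms of Duchi et al. run in this model.

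The *fixed-point model* is the word RAM with $b$-bit words and the usual instructions, including multiplication and division. After a choice of unit, $z$ and the $g_i$ are integers. We assume that $n$, $z$, the $|g_i|$ and the number of steps are below $2^b$. A step computes the exact projection and rounds each coordinate toward zero, so the iterate is always feasible. Since $\Pi$ is non-expansive, after $T$ steps the iterate is within Euclidean distance $T\sqrt n$ units of the exact iterate for the same updates. Thus $O(\log(nT/\epsilon))$ fractional bits give accuracy $\epsilon$.

**Theorem 1.** *In the exact model there is a deterministic algorithm with $O(k\log(2n/k))$ worst-case time per step. Every deterministic algorithm needs $\Omega(k\log(2n/k))$ time per step, even amortized.*

**Theorem 2.** *In the fixed-point model there is a deterministic algorithm with $O(k\lambda)$ worst-case time per step. If $b\ge8\log n$, every algorithm needs $\Omega(k\lambda)$ worst-case time per step. The lower bound also holds for the worst-case expected time of zero-error randomized algorithms.*

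**Theorem 3.** *In the fixed-point model there is a deterministic algorithm that performs any $T$ steps in $O(n+Tk\log 2\lambda)$ time. If $b=O(\log n)$, a zero-error randomized algorithm takes $O(n+Tk\sqrt{\log 2\lambda})$ expected time.*

All the algorithms use $O(n)$ space. Initialization takes $O(n)$ time in Theorems 1 and 3, and $O(n\lambda)$ time in Theorem 2.

## 3. Projection as a Threshold Search

This section restates the tools of Duchi et al. (2008) in the form that we need. The projection is given by

$$\Pi(\mathbf v)_i=\operatorname{sign}(v_i)(|v_i|-\theta)_+,\qquad \theta=\min\Big\{\theta'\ge0:\sum_i(|v_i|-\theta')_+\le z\Big\}.\tag{1}$$

For integer $\mathbf v$, rounding toward zero amounts to replacing $\theta$ by $\lceil\theta\rceil$.

We store a shift $\Theta$, and for each coordinate a sign $\sigma_i$ and a *key* $\kappa_i\ge0$, so that $w_i=\sigma_i(\kappa_i-\Theta)_+$. The shift and the keys start at zero. A step begins by *changing keys*: for each $i$ with $g_i\ne0$, it computes $v_i=w_i+g_i$ and sets $\kappa_i=|v_i|+\Theta$ and $\sigma_i=\operatorname{sign}(v_i)$. Now let

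$$F(\tau)=\sum_{i=1}^n(\kappa_i-\tau)_+ .$$

This function is continuous, takes all positive values, and is strictly decreasing where it is positive. Hence $F(\tau)=z$ has a unique solution $\tau^\star$, and

$$u\le\tau^\star\iff F(u)\ge z.\tag{2}$$

**Lemma 1.** *Setting $\Theta\leftarrow\max\{\Theta,\tau^\star\}$ completes an exact step. Setting $\Theta\leftarrow\max\{\Theta,\lceil\tau^\star\rceil\}$ completes a fixed-point step.*

*Proof.* Let $\mathbf v=\mathbf w+\mathbf g$. For every $i$ and every $\theta'\ge0$ we have $(|v_i|-\theta')_+=(\kappa_i-\Theta-\theta')_+$. The threshold in Eq. (1) is therefore $(\tau^\star-\Theta)_+$. Adding it, or its ceiling, to $\Theta$ performs the shrinkage. □

It remains to maintain $n$ keys under batches of $k$ changes and to find $\tau^\star$ after each batch. Keys that fall below $\Theta$ need not be removed.

Shrinking by $\|\mathbf g\|_\infty$ always restores feasibility, so a step raises $\Theta$ by at most that amount. In the fixed-point model, all the integers that we use therefore have $O(b)$ bits. Operations on them take constant time, and the word RAM results cited below apply to them.

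The next lemma is the linear-time projection algorithm with a deterministic pivot.

**Lemma 2.** *Let $U$ be a list of keys, and let $\rho$ and $s$ be the number and the sum of some further keys, with $|U|+\rho>0$. The equation*

$$s-\rho\tau+\sum_{u\in U}(u-\tau)_+=z\tag{3}$$

*has a unique solution, which can be found in $O(|U|+1)$ time.*

*Proof.* Existence and uniqueness follow as for $F$. Find the median of $U$ in linear time (Blum et al., 1973) and evaluate the left side there. If the value is at least $z$, delete the median and the lower half of $U$. Otherwise, move the median and the upper half into $(\rho,s)$. Either action preserves the solution and halves $U$. Once $U$ is empty, the solution is $(s-z)/\rho$. □

## 4. Optimal Projection in Exact Arithmetic

We call the pairs $(\kappa_i,i)$ *items* and order them lexicographically. Separators $-\infty=a_1<a_2<\dots<a_p$ divide the items into $p=\lceil n/k\rceil$ *buckets*. Bucket $j$ holds the items in $[a_j,a_{j+1})$, where $a_{p+1}=\infty$. Initially the items are in index order, and each bucket holds $k$ of them, except that the last may hold fewer.

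Three ordered dictionaries store the separators, the buckets ordered by size, and the pairs of adjacent buckets ordered by total size. Ties in size are broken by bucket identifiers. The buckets are also the leaves of a $(D,2D)$-tree, for a parameter $D\ge2$. Each node of this tree stores its leftmost separator and the number and sum of the keys below it. A step is shown in Fig. 1.

> Change the keys and move each changed item to its new bucket.
>
> IF the largest bucket has more than $8k$ items:
> - Split it at its median. The least item of the upper half becomes a separator.
> - Merge the adjacent pair of buckets of least total size.
>
> Find the last bucket $U$ whose separator has key at most $\tau^\star$.
>
> Let $\rho$ and $s$ be the number and the sum of the keys in later buckets.
>
> Solve Eq. (3) and update $\Theta$.

*Figure 1. A projection step using buckets.*

To find $U$, we descend the tree while maintaining the number and sum of the keys to the right of the current subtree. Suppose that a child's separator has key $\alpha$. Then $F(\alpha)=s'-\rho'\alpha$, where $\rho'$ and $s'$ account for that child and everything to its right. One right-to-left scan of the children, using Eq. (2), therefore identifies the child to enter. Keys in buckets before $U$ are at most $\tau^\star$, and keys in buckets after $U$ exceed it. Thus Eq. (3) yields $\tau^\star$.

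The rule of splitting the largest bucket is due to Dietz and Sleator (1987) and Levcopoulos and Overmars (1988). Dumitrescu (2016) uses a related tree of buckets for approximate selection. We include an analysis that allows merging.

**Lemma 3.** *No bucket ever holds more than $k(9+\log p)$ items.*

*Proof.* Let $x_j$ be the size of bucket $j$ divided by $k$, and put $\Phi=\sum_j2^{x_j}$. We show that $\Phi\le256p$ between steps. This holds initially. Consider a step, and let $M$ be the largest $x_j$ after the items have moved. If $M\le8$, the claim is immediate.

Suppose that $M>8$. The increases of the $x_j$ sum to at most 1, so the moves raised $\Phi$ by at most $2^M\ln2$. The split replaces the term $2^M$ by two terms, each at most $2^{(M+1)/2}$. The resulting $p+1$ buckets contain at least $p/2$ disjoint adjacent pairs. The merged bucket therefore has at most $2n/p\le2k$ items, and it contributes at most 4. The total change of $\Phi$ is at most

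$$2^M\big(\ln2-1+2^{(3-M)/2}+2^{2-M}\big)<0 .$$

Hence $x_j\le8+\log p$ between steps, and the moves within a step add at most 1. □

Let $q$ bound the time of a dictionary operation, and let $h\ge1$ bound the height of the tree. Let $c$ bound the time to insert or delete an item within a bucket. Let $c'$ bound the time to split a bucket, merge two buckets, or solve Eq. (3) in a bucket.

Moving an item takes $O(1)$ dictionary operations and updates counts and sums on two paths, at constant cost per node. Inserting a leaf, deleting a leaf and descending the tree each cost $O(Dh)$. A step therefore takes time

$$O\big(k(q+h+c)+Dh+c'\big).\tag{4}$$

Take $D=2$, use red-black trees as the dictionaries, and keep each bucket as an unsorted doubly linked list. Each coordinate keeps a pointer to its list cell. Then $q,h=O(\log2p)$ and $c=O(1)$. Linear-time selection and Lemmas 2 and 3 give $c'=O(k\log2p)$. This proves the upper bound of Theorem 1.

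## 5. Optimal Projection in Fixed-Point Arithmetic

We call $k$ *small* if $k<(2\log n)^6$, and *large* otherwise.

For small $k$ we use Fig. 1 with different components. We take $D=2k$, so that $h=O(\lambda)$. For the dictionaries we use the structure of Andersson and Thorup (2007). It is deterministic, uses linear space, and supports insertion, deletion and predecessor search on $n$ integers in $O(\sqrt{\log n})$ worst-case time.

Each bucket is now a red-black tree with subtree counts and sums. Updates, splitting at a given rank and concatenation take time logarithmic in its size (Tarjan, 1983). So does solving Eq. (3), by continuing the descent inside the bucket. Lemma 3 gives $c,c'=O(\log\log n)$. For small $k$ we have $\lambda=\Omega(\log n/\log\log n)$, so Eq. (4) is $O(k\lambda)$.

For large $k$ we avoid searching for each changed key separately. We instead log the changes and organize the log in bulk. Put

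$$B=\lfloor k^{1/6}\rfloor,\qquad\text{so that}\qquad B\ge\max\{2,\log n\},\quad B^6\le k\le B^{12},\quad \log_Bn=O(\lambda).$$

Divide an array of distinct integers into consecutive *blocks* of $B$ elements, the last possibly shorter. The array is *$B$-sorted* if every element is smaller than all the elements of later blocks.

We use the splitting theorem of Han and Thorup (2002): *a set of $m$ distinct word-size integers can be partitioned, deterministically and in $O(m)$ time and space, into sets $X_1<X_2<\cdots$ of size at most $\sqrt m$ each.*

**Lemma 4.** *A set of $m$ distinct integers can be $B$-sorted in $O(m\log(2+\log_Bm))$ time and linear space. A $B$-sorted array can be $k$-sorted in linear time.*

*Proof.* In each round, split every part that has more than $B$ elements. After $j$ rounds the parts have size at most $\max\{B,m^{2^{-j}}\}$. When no part exceeds $B$, concatenate the parts. Each part straddles at most one block boundary, and one linear-time selection puts its elements on the correct sides. The same correction, with boundaries at the multiples of $k$, proves the second claim. □

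The next proof schedules blocks by their extreme keys, an idea familiar from external merging (Knuth, 1998).

**Lemma 5.** *Suppose that at most $B$ arrays are $B$-sorted, have lengths divisible by $B$, and hold $N=O(n)$ distinct integers in total. Their union can be $B$-sorted in $O(N)$ time and space.*

*Proof.* Order all the blocks by their minima, in $O(N+(N/B)\log N)=O(N)$ time. We claim that the $jB$ smallest elements lie in the first $j+B$ blocks. Let $x$ lie in a later block. Each of the first $j+B$ blocks has its minimum below $x$. Each input array has at most one block with elements on both sides of $x$. So at least $j$ blocks lie entirely below $x$, which proves the claim.

Start a pool with the first $B$ blocks. In each phase, add the next $B$ blocks, select and remove the $B^2$ smallest elements, $B$-sort them, and append them to the output. Near the end, take whatever remains. By the claim, the $iB^2$ smallest elements have been loaded by phase $i$, so the output is correct. The pool never exceeds $\min\{N,2B^2\}$ elements, and by Lemma 4 a phase takes time linear in its size. There are $\lceil N/B^2\rceil$ phases. □

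A *record* consists of a key $\kappa$, a weight $\varepsilon\in\{-1,0,1\}$, and a serial number that breaks ties. Changing a key creates a record of weight $-1$ for the old value and one of weight $1$ for the new value. We pad the records of each step to $B\lceil2k/B\rceil=O(k)$ with records of weight zero.

A *run* $R$ is a $B$-sorted array of records. For each block it stores the least key, and the sums of $\varepsilon$ and of $\varepsilon\kappa$ over all later blocks. Define

$$F_R(\tau)=\sum_{(\kappa,\varepsilon)\in R}\varepsilon\,(\kappa-\tau)_+ .$$

A binary search and a scan of one block evaluate $F_R$ in $O(\log n+B)=O(B)$ time.

We maintain runs by the logarithmic method of Bentley and Saxe (1980), with merges done in the background as in Overmars and van Leeuwen (1981).

**Lemma 6.** *With $O(k\lambda)$ worst-case time per step and $O(n)$ space, we can maintain $O(B\lambda)$ runs whose records, counted with their weights, form the multiset of current keys. In particular, $F=\sum_RF_R$.*

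*Proof.* Divide time into *epochs* of $p=\lceil n/k\rceil$ steps, and number the steps of each epoch from 1. Let $R_{j,i}$ be the run holding the records of steps $iB^j+1,\dots,(i+1)B^j$. We call $j$ its level.

A run of level 0 is built within its own step, in $O(k)$ time by Lemma 4. For $j\ge1$, we build $R_{j,i}$ from copies of its $B$ children of level $j-1$, using Lemma 5. The work is spread evenly over the steps

$$(i+1)B^j+B^{j-1}+1,\ \dots,\ (i+2)B^j .$$

By induction, all the children are finished before this window opens. The window has at least $B^j/2$ steps, the work is $O(kB^j)$, and the windows of one level are disjoint. Each level thus costs $O(k)$ per step. Only the $O(\lambda)$ levels with $B^j\le p$ occur.

A run is *active* if it is finished and its parent is not. The active runs partition the records created so far in the epoch. During step $t$, the parent $R_{j+1,i}$ of an active run satisfies

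$$iB^{j+1}<t\le(i+2)B^{j+1}.$$

At most two values of $i$ qualify, so each level has at most $2B$ active runs. When the epoch ends, we abandon the unfinished merges and freeze the active runs.

During each epoch we also build a *snapshot*. This is a run with one record of weight 1 for each key, taken at its value at the start of the epoch. These values remain available if we save a key, together with the epoch number, the first time it changes in the epoch. By Lemma 4, the snapshot costs $O(n\log2\lambda)$, which we spread at $O(k\log2\lambda)$ per step.

The required collection consists of the previous epoch's snapshot, its frozen runs, and the currently active runs. In the first epoch we use a snapshot of the initial keys and no frozen runs. Older data are discarded. Within an epoch, level $j$ needs $O(k\min\{B^{j+1},p\})$ words, which can be reserved in advance. These amounts sum to $O(n)$. □

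It remains to find $\tau^\star$. There are $O(B\lambda)=O(B^2)$ runs, so the test in Eq. (2) costs $O(B^3)$. In each run, we use binary search with this test to find the last block whose least key is at most $\tau^\star$, and then test every key of that block. Keys in earlier blocks are at most $\tau^\star$, and keys in later blocks exceed it. If there is no such block, all the keys of the run exceed $\tau^\star$.

This takes $O(B)$ tests per run, and so $O(B^6)=O(k)$ time in all. It gives the sums $\rho=\sum\varepsilon$ and $s=\sum\varepsilon\kappa$ over the records with $\kappa>\tau^\star$. By Lemma 6, these are the number and the sum of the current keys above $\tau^\star$. Hence $\rho>0$ and $\tau^\star=(s-z)/\rho$. This proves the upper bound of Theorem 2.

## 6. A Faster Amortized Algorithm

The shift $\Theta$ never decreases. When only total time matters, we can therefore discard the keys that it passes and charge the work to their insertion.

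We keep a queue of *entries*. Each consists of a key, a fresh serial number and a coordinate. Changing a key inserts a new entry and makes the coordinate's previous entry *stale*. The other entries are *valid*. We maintain the number $\rho$ and the key sum $s$ of the valid entries in the queue, together with the invariant that every coordinate with $\kappa_i>\Theta$ has a valid entry there.

An *extraction* removes a non-empty set of at most $2k$ entries, all smaller than those left behind. A step is shown in Fig. 2.

> Change the keys, insert their new entries, and update $(\rho,s)$.
>
> REPEAT
> - Extract a set $U$, and let $u$ be its largest key.
> - Drop the stale entries of $U$, and subtract the others from $(\rho,s)$.
>
> UNTIL $s-\rho u<z$.
>
> Solve Eq. (3) for the last $U$, obtaining $\tau'$. Set $\Theta\leftarrow\max\{\Theta,\lceil\tau'\rceil\}$.
>
> Reinsert the last $U$ and update $(\rho,s)$.

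*Figure 2. An amortized projection step.*

To verify the step, let $G(\tau)=\sum(\kappa-\tau)_+$, summed over the valid entries present when the loop begins. By the invariant, $G=F$ on $[\Theta,\infty)$. The quantity tested in the loop is $G(u)$, and the loop stops at the latest when the queue is empty.

The discarded keys are at most the solution of $G=z$, and the keys left in the queue exceed it. This solution is therefore $\tau'$. Both $\max\{\Theta,\tau'\}$ and $\max\{\Theta,\tau^\star\}$ equal the least $\tau\ge\Theta$ with $F(\tau)\le z$. So the step is correct, and it preserves the invariant.

After every epoch of $p$ steps we start a new queue from the valid entries. A step inserts at most $3k$ entries, so each queue receives at most $n+3kp\le7n$ entries.

The queue below adapts the buffered levels of Thorup (2007) and Wei and Yi (2014). The difference that matters here is that it needs only $B$-sorting, rather than full sorting.

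**Lemma 7.** *Let $k$ be large. Suppose that any $m=O(n)$ entries can be $B$-sorted in linear space and $O(mS)$ time, where $1\le S=O(B)$. Then a queue using $O(n)$ space can process $I$ batch insertions, with $N\le7n$ entries in all, and $E\le8n$ extractions in time*

$$O\big(NS+(I+E+1)k\big).$$

*Each extraction returns at least $k$ entries or empties the queue. If the sorting time is an expectation, so is the bound.*

*Proof.* First, $m$ entries can be *distributed* among $c$ ordered boundaries in $O(mS+cB)$ time. To do so, $B$-sort the entries together with the finite boundaries, count the boundaries preceding each block, and compare each boundary with all the members of its block.

The queue has an ordered list of *groups*. Each group has an upper *fence* and holds entries above the preceding fence and up to its own. The last fence is $\infty$. Between operations a group has fewer than $2k$ entries, and it has at least $k$ unless it is the only group. Initially there is one empty group.

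Let $L=\lfloor\log8n\rfloor+1$. The queue also has *limits* $\mu_0\le\dots\le\mu_L=\infty$, each equal to a fence and initially all infinite. Entries that are not yet in groups wait in buffers $0,\dots,L$. Buffer $i$ holds entries in $(\mu_{i-1},\mu_i]$, where $\mu_{-1}=-\infty$. A batch of $m$ insertions is distributed into the buffers in $O(mS+LB)=O(mS+k)$ time.

Write $t$ as $2^j$ times an odd number. The $t$-th extraction proceeds as follows.

1. Distribute buffers $0,\dots,j+1$ into the groups whose fence is at most $\mu_{j+1}$.
2. Cut every group that now has $m\ge2k$ entries into $\lfloor m/k\rfloor$ groups, by $k$-sorting it. The last piece takes the remainder and inherits the fence. Each other piece has $k$ entries and takes its largest entry as its fence.
3. Remove and return the first group. If it was the only group, replace it by an empty one.
4. For $i\le j$, set $\mu_i$ to the fence of the $2^i$-th group, or to $\infty$ if there are fewer groups.

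We claim that after $t$ extractions, each finite $\mu_i$ is the fence of a group in position at least $2^i-(t\bmod2^i)$. For $i\le j$, item 4 ensures this. For $i>j$, the residue grows by one and the position drops by at most one, so the group survives and the claim persists.

Taking $i=j+1$ shows that the new $\mu_j$ is at most $\mu_{j+1}$. The limits thus stay ordered, and the buffers whose intervals change are empty. The entries still in buffers exceed $\mu_{j+1}$, so the returned entries are the smallest in the queue. If fewer than $k$ are returned, there was only one group. In that case all the limits were infinite, and the queue is now empty.

For the cost, each entry moves from a buffer to a group at most once. Such a move raises the sum of $(\text{size}-k)_+$ over the groups by at most 1. A cut into $d\ge2$ groups lowers this sum by $(d-1)k$, and by Lemma 4 it costs $O(dkS)$. Cuts therefore add at most $N/k$ groups and cost $O(NS)$ in all.

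Let $c_t$ be the number of groups involved in item 1 of extraction $t$. The limit $\mu_{j+1}$ was last set at time $t-2^j$, when at most $2^{j+1}$ groups had a fence no larger than it. So $c_t$ is at most $2^{j+1}$ plus the number of groups added by cuts since then. For fixed $j$ these time intervals are disjoint, and there are at most $E/2^j$ of them. Hence

$$\sum_tc_t\le L(2E+N/k).$$

Since $LB=O(k)$, item 1 costs $O(NS+Ek)$ in total. Item 4 costs $O(2^j)$ each time, and $O(LE)$ in total. □

We can now prove Theorem 3. Let $k$ be large. Only the last extraction of a step can empty the queue, so $T'\le p$ steps make $E\le N/k+T'\le8n$ extractions. We charge the entries copied into a new queue to the preceding epoch. Lemma 7 then gives total time $O(n+TkS)$. Lemma 4 supplies $S=O(\log2\lambda)$.

For the randomized bound, Han and Thorup (2002) sort $m$ integers of $O(b)$ bits in linear space and $O\big(m\sqrt{\log(2+b/\log m)}\big)$ expected time. An array with $m\le B$ is already $B$-sorted, so only $m>B$ matters. If $b=O(\log n)$, this gives $S=O(\sqrt{\log2\lambda})$.

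For small $k$, we run Fig. 2 with Thorup's (2007) linear-space queue and extract one entry at a time. Its operations take $O(\log\log n)$ deterministic time, or $O(\sqrt{\log\log n})$ expected time. For small $k$ we have $\log\log n=O(\log2\lambda)$. This completes the proof of Theorem 3.

## 7. Lower Bounds

Every algorithm needs $\Omega(k)$ time to read an update. To go further, both of our arguments add mass to the last coordinate and then read that coordinate to learn the threshold.

For exact arithmetic we use Ben-Or's (1983) theorem: *an algebraic computation tree deciding a subset of $\mathbb R^m$ with $C$ connected components has depth at least $c_1\log C-c_2m$, for absolute constants $c_1,c_2>0$.*

*Proof of the lower bound in Theorem 1.* Suppose that every sequence of $T$ steps takes at most $tT+O(n)$ time. We may assume that $n/k$ exceeds a large constant. Put $r=\lfloor(n-1)/k\rfloor$ and $m=rk$. Let $\mathbf x^\circ\in\mathbb R^m$ contain each of $1,\dots,r$ exactly $k$ times. Define

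$$z=\|\mathbf x^\circ\|_1,\qquad F_{\mathbf x}(\tau)=\sum_{i=1}^m(x_i-\tau)_+,\qquad y_\ell=z-F_{\mathbf x^\circ}(\ell/2).$$

Then $y_0=0$, and $y_\ell>0$ for $\ell\ge1$. Consider the following test of an input $\mathbf x\in\mathbb R^m$.

1. Reject unless $\mathbf x\ge0$ and $\sum_ix_i=z$.
2. Load $\mathbf x$ into the first $m$ coordinates of $\mathbf w$ in $r$ steps. No shrinkage occurs.
3. For $\ell=1,\dots,2r$, take a step that adds $y_\ell-y_{\ell-1}+\tfrac12$ to coordinate $n$, and reject unless $w_n=y_\ell$ afterwards.

Suppose that the earlier thresholds in item 3 were all $\tfrac12$. Check $\ell$ succeeds exactly when the new threshold is also $\tfrac12$, that is, when $F_{\mathbf x}(\ell/2)+y_\ell=z$. So the test accepts exactly when $F_{\mathbf x}$ and $F_{\mathbf x^\circ}$ agree at $0,\tfrac12,1,\dots,r$.

On each interval $[j,j+1]$ with $j$ an integer, $F_{\mathbf x^\circ}$ is affine and $F_{\mathbf x}$ is convex. Agreement at the endpoints and the midpoint forces agreement on the whole interval. For an accepted input the two functions therefore agree on $[0,r]$, and both vanish beyond $r$.

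The right derivative of $F_{\mathbf x}$ at $\tau$ is $-|\{i:x_i>\tau\}|$. Hence the accepted inputs are exactly the rearrangements of $\mathbf x^\circ$. They form $m!/(k!)^r\ge(r/e)^m$ isolated points. The test unfolds into an algebraic computation tree of depth $3rt+O(m)$. Ben-Or's theorem gives $t=\Omega(k\log r)=\Omega(k\log(2n/k))$. □

For fixed-point arithmetic we reduce from *partial sums*, in which an array of length $\Theta(n)$ is subject to entry updates and prefix-sum queries. We use Theorem 2.1 of Pătraşcu and Demaine (2006): *in the cell-probe model with $b=\Omega(\log n)$ bits per cell and entries of $\Omega(b)$ bits, the update time $t_u$ and the query time $t_q$ satisfy*

$$t_u\log(2+t_q/t_u)=\Omega(\log n),\tag{5}$$

*even with amortization and zero-error randomization.* Their hard sequences have fewer than $2^b$ operations. Reversing the array lets us work with suffix sums.

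*Proof of the lower bound in Theorem 2.* Suppose that each step of every fixed sequence takes expected time at most $t$, where $t=\Omega(k)$. Let $A[1],\dots,A[n-1]$ be non-negative integers of $\delta=\lfloor b/2\rfloor$ bits, initially zero. Set $M=n2^{\delta+1}$ and $z=n^2M$. We represent the array by

$$w_i=iM+nA[i]\quad(i<n),\qquad w_n=0 .$$

Then $iM\le w_i<(i+\tfrac12)M$ for $i<n$, and $\|\mathbf w\|_1<z$. Loading the initial vector is independent of the operations, and is free preprocessing in the cell-probe model. A change of up to $k$ array entries is one step, with no shrinkage.

Suppose that we want $Q=\sum_{i>j}A[i]$, where $0\le j\le n-2$. Put $c=n-j$, and take a step that adds

$$\Delta=z+c\,(j+\tfrac12)M-M\sum_{i=j+1}^{n-1}i$$

to coordinate $n$. All the inputs are integers of magnitude at most $2z=4n^32^\delta$, which is below $2^b$ for $n\ge5$. We claim that the threshold of this step is

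$$\theta=(j+\tfrac12)M+nQ/c .$$

Since $Q<c2^\delta$, we have $(j+\frac12)M\le\theta<(j+1)M$. So $w_i\le\theta$ for $i\le j$, and $w_i>\theta$ for $j<i<n$. Substitution gives

$$\sum_{i=j+1}^{n-1}(w_i-\theta)+(\Delta-\theta)=z .$$

The first sum is less than $z$, so $\Delta>\theta$, and the claim follows from Eq. (1).

Reading coordinate $n$ now returns $\Delta-\lceil\theta\rceil$, which reveals $\lceil nQ/c\rceil$. Since $n\ge c$, this determines $Q$.

To solve partial sums, we store $A$ explicitly and keep the pending changes in a list. After every $k$ updates we apply the list in one step. A query applies any pending changes, takes the step above and reads coordinate $n$. It logs every cell that it overwrites and finally restores those cells.

The amortized update time is $O(t/k)$ and the query time is $O(t)$. By padding, we may take $t_u=\Theta(t/k)$ and $t_q=kt_u$. Eq. (5) gives $(t/k)\log(k+2)=\Omega(\log n)$, that is, $t=\Omega(k\lambda)$. □

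Restoring the memory after a query is where this proof needs a bound on each individual step, and it is why the faster amortized bound of Theorem 3 is possible. For constant $k$, the red-black tree of Duchi et al. is thus optimal in the worst case in both models. In the fixed-point model it can be improved whenever $k$ grows with $n$. We do not know whether $O(k)$ amortized fixed-point time is attainable for every $k$.

## References

Andersson, A., & Thorup, M. (2007). Dynamic ordered sets with exponential search trees. *Journal of the ACM*, *54*(3).

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proc. 15th ACM Symposium on Theory of Computing*.

Bentley, J. L., & Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, *1*, 301–358.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., & Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences*, *7*, 448–461.

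Brucker, P. (1984). An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters*, *3*, 163–166.

Carra, D., & Neglia, G. (2024). An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv preprint.

Condat, L. (2016). Fast projection onto the simplex and the ℓ₁ ball. *Mathematical Programming*, *158*, 575–585.

Dietz, P., & Sleator, D. (1987). Two algorithms for maintaining order in a list. *Proc. 19th ACM Symposium on Theory of Computing*.

Duchi, J., Shalev-Shwartz, S., Singer, Y., & Chandra, T. (2008). Efficient projections onto the ℓ₁-ball for learning in high dimensions. *Proc. 25th International Conference on Machine Learning*.

Dumitrescu, A. (2016). A selectable sloppy heap. arXiv:1607.07673.

Han, Y., & Thorup, M. (2002). Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. *Proc. 43rd IEEE Symposium on Foundations of Computer Science*.

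Knuth, D. E. (1998). *The art of computer programming, Vol. 3: Sorting and searching* (2nd ed.). Addison-Wesley.

Levcopoulos, C., & Overmars, M. H. (1988). A balanced search tree with $O(1)$ worst-case update time. *Acta Informatica*, *26*, 269–277.

Overmars, M. H., & van Leeuwen, J. (1981). Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, *12*, 168–173.

Pătraşcu, M., & Demaine, E. D. (2006). Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, *35*, 932–963.

Sandlund, B., & Zhang, L. (2022). Selectable heaps and optimal lazy search trees. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Shalev-Shwartz, S., Singer, Y., & Srebro, N. (2007). Pegasos: Primal estimated sub-gradient solver for SVM. *Proc. 24th International Conference on Machine Learning*.

Tarjan, R. E. (1983). *Data structures and network algorithms*. SIAM.

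Thorup, M. (2007). Equivalence between priority queues and sorting. *Journal of the ACM*, *54*(6).

Wei, Z., & Yi, K. (2014). Equivalence between priority queues and sorting in external memory. *Proc. 22nd European Symposium on Algorithms*.
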